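\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\xh}{\widehat{\mathbf{x}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\Shrink}{\textnormal{\textsc{Shrink}}}
\newcommand{\UNCUT}{\textnormal{\textsc{Min-UnCut}}}
\newcommand{\TWOCNF}{\textnormal{\textsc{Min-2CNF-Deletion}}}

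\title{How Approximation Degrades with Prediction Error:\\ A Dichotomy for Boolean Constraint Satisfaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider weighted Boolean constraint satisfaction when the algorithm is given a predicted assignment that is wrong on $\eps$ arbitrary variables.
The error-footprint guarantee for this model is additive and grows with the constraint weights.
We ask when the weight of violated constraints can be approximated in polynomial time within a factor that depends on $\eps$ alone.
Under the randomized Exponential Time Hypothesis, we prove a dichotomy: every finite Boolean constraint language either admits ratio $O(\sqrt{\log(2+\eps)})$ or admits no ratio $2^{o(\eps)}$.
On the positive side, a prediction shrinks any instance of \UNCUT{} or \TWOCNF{} to $4\eps$ variables at constant loss, so the prediction error replaces the instance size in every approximation guarantee.
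On the negative side, Horn clauses and linear equations admit ratio $2^{c\eps}$ for every $c>0$ and nothing subexponential.
For these problems, $O(\log n)$ errors allow an approximation scheme, whereas any $\omega(\log n)$ error bound rules out even ratio $n^{o(1)}$.
The lower bound rests on a reduction that separates solutions touching logarithmically many constraints from solutions of polynomial size.
\end{abstract}

\section{Introduction}\label{sec:intro}
A model trained on past instances of an optimization problem can often guess most of an optimal solution to a new one.
Learning-augmented algorithms try to turn such a guess into a provable guarantee.
Their key property is the rate at which the guarantee deteriorates as the guess gets worse, since this rate determines how accurate a model has to be before it is useful.

We study this rate for weighted Boolean constraint satisfaction problems (CSPs).
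For a fixed finite set $\Gamma$ of Boolean relations, the task is
\begin{equation}\tag{Min-CSP}
 \min_{\x\in\{0,1\}^n}\ \cost(\x),
 \qquad
 \cost(\x)=\sum_{C\text{ violated by }\x}w_C,
\end{equation}
where every constraint $C$ uses a relation from $\Gamma$.
Throughout, $\OPT$ is the minimum cost.
The algorithm also receives a prediction $\xh\in\{0,1\}^n$ at Hamming distance $\eps$ from the nearest optimal assignment.
Nothing is assumed about where the errors lie.

\citet{AKK99} treated CSPs as smooth integer programs and obtained approximation schemes for dense instances.
\citet{BEX24} accelerated these schemes with predictions on a sample of the variables.
\citet{He26} then analyzed full predictions through the \emph{error footprint} $\Phi_\eps(\xh)$, the largest total change that $\eps$ errors can cause in the local coefficients of the objective.
In our notation, their algorithm returns $\z$ with
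\[
 \cost(\z)\le\OPT+2\Phi_\eps(\xh).
\]
For \textsc{Max-Cut} the additive term is $O(\eps)$ times the degeneracy of the graph, and they show that this order is optimal.

An additive bound of this kind is informative when $\OPT$ is large.
It says much less when the instance is nearly satisfiable, or when some constraints are heavy, as happens whenever hard requirements are encoded by large weights.
The footprint can then exceed $\OPT$ by an arbitrary factor.
Prediction-free algorithms give multiplicative guarantees in this situation, but their ratios grow with $n$.
One would like a multiplicative guarantee that depends on neither the weights, the degrees, nor the size of the instance.
This raises two questions.
\begin{enumerate}[label=Q\arabic*.]
 \item \textit{Can the prediction error take the place of the instance size in an approximation ratio?}
 \item \textit{For the constraint languages where it cannot, how fast must the ratio grow with the error?}
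\end{enumerate}

\subsection{Framework and Main Results}
An algorithm has \emph{ratio $\alpha(\eps)$} if it runs in polynomial time and returns an assignment of cost at most $\alpha(\eps)\OPT$.
We answer both questions for all Boolean languages; the classes named below are recalled in Section~\ref{sec:prelim}.

\begin{theorem}[Informal version of Theorem~\ref{thm:classification}]\label{thm:informal}
Assume the randomized Exponential Time Hypothesis (ETH).
The achievable ratios for $\Gamma$ are described by the first row that applies.
\begin{center}\normalfont\small
\begin{tabular}{@{}lll@{}}
\toprule
Language & Examples & Ratio\\
\midrule
$0$-valid, $1$-valid, or IHS-B & vertex cover & $O(1)$\\
bijunctive & \UNCUT{}, 2-clauses & $O(\sqrt{\log(2+\eps)})$\\
Horn, dual Horn, or affine & Horn 3-clauses, 3-XOR & $2^{c\eps}$ for all $c>0$, but no $2^{o(\eps)}$\\
all others & 3-clauses & no function of $\eps$\\
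\bottomrule
\end{tabular}
\end{center}
\end{theorem}

The first and last rows follow from classical results.
The middle rows are our subject.
They show that no language has a best ratio of intermediate growth, such as $\eps$, $\eps^2$, or $2^{\sqrt\eps}$.

For Q1, we give an algorithm, \Shrink{}, with three steps.
\begin{enumerate}[label=(\arabic*),leftmargin=*]
 \item \textbf{Relax.} Solve a linear relaxation inside an $\ell_1$-ball around the prediction.
 \item \textbf{Fix.} Round the variables that are nearly integral. At the right radius, at most $4\eps$ variables remain.
 \item \textbf{Solve.} Apply any prediction-free algorithm to the remaining variables.
\end{enumerate}

\begin{theorem}[Informal version of Theorem~\ref{thm:shrink}]
For \UNCUT{} and for \TWOCNF{}, a prediction-free ratio $\alpha_0(n)$ yields ratio $4+\alpha_0(4\eps)$.
Conversely, a ratio $\alpha(\eps)$ yields the prediction-free ratio $\alpha(n)$.
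\end{theorem}

Thus an instance with prediction error $\eps$ is as hard to approximate as an instance with $\Theta(\eps)$ variables.
The $O(\sqrt{\log n})$-approximation of \citet{ACMM05} becomes an $O(\sqrt{\log(2+\eps)})$-approximation, and any asymptotic improvement of either bound would improve the other.

For Q2, we show that Horn clauses and linear equations behave in the opposite way.

\begin{theorem}[Informal version of Proposition~\ref{prop:upper} and Theorem~\ref{thm:lower}]
For a language in the third row, $\eps=O(\log n)$ allows a $(1+\eta)$-approximation for every fixed $\eta>0$.
Under randomized ETH, for every $b(n)=\omega(\log n)$, the promise $\eps\le b(n)$ does not allow an $n^{o(1)}$-approximation.
\end{theorem}

The lower bound is the main technical result.
Taking $\xh=\mathbf 0$, we need instances with a polynomial gap in which the good solution touches only $O(\log n)$ constraints.
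The usual ways of amplifying a gap, composition and tensoring, square the size of the good solution whenever they square the gap, so the gap stays polynomial in $\eps$.

We start instead from a gap CSP with constantly many constraints over a large alphabet.
We append auxiliary coordinates to each label, share every coordinate among a few constraints, and keep a sparse random set of the extended labels.
A satisfying assignment survives because it has many extensions.
A small collection of surviving labels, on the other hand, must take many different values on the auxiliary coordinates.
We show that if such a collection is locally consistent, then it mostly splits into pieces with one label per constraint, from which a nearly satisfying assignment can be read off.

\subsection{Our Contributions}
\begin{enumerate}
 \item \emph{Multiplicative guarantees in terms of the prediction error.}
 We reduce two-variable constraints, with arbitrary weights, to instances on $O(\eps)$ variables without knowing $\eps$ (Section~\ref{sec:approach}).
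 \item \emph{An optimal exponential lower bound.}
 We prove a constant-versus-polynomial gap for stopping sets and deduce that Horn and affine constraints have no subexponential ratio (Section~\ref{sec:lower}).
 \item \emph{A classification of Boolean languages.}
 We show that there is no behavior between these two, and we derive a multiplicative guarantee for learned oracles (Section~\ref{sec:applications}).
\end{enumerate}

\subsection{Roadmap}
Section~\ref{sec:related} reviews earlier work.
Sections~\ref{sec:approach} and~\ref{sec:lower} contain the algorithms and the lower bound.
Section~\ref{sec:applications} assembles the classification, and Section~\ref{sec:conclusion} lists open questions.
Three lemmas used in the lower bound are proved in the appendix.

\section{Related Work}\label{sec:related}
Our results draw on approximation with predictions, on classifications of CSPs, and on parameterized inapproximability.

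\paragraph{Learning-Augmented Approximation.}
We use the oracle model of \citet{He26}, and we borrow their device of scanning an error budget inside a linear program.
Their additive guarantee and our multiplicative one are incomparable, and running both algorithms gives both.
\citet{AEPV25} also allow arbitrary errors, for selection problems, with a loss that depends on the total weight of the mispredicted elements.
\citet{CDGLP24} and \citet{GMM25} study CSPs whose predicted labels are corrupted at random, which permits averaging arguments that are unavailable here.
Replacing the input size by an error parameter is a familiar goal for online problems \citep{APT22}.

\paragraph{Boolean CSPs and Search near a Given Assignment.}
\citet{Schaefer78} classified satisfiability, and \citet{KSTW01} classified prediction-free approximability of Boolean Min-CSPs.
\citet{Anand25} study parameterized local search when distance is measured in constraints rather than variables.
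Closest to our upper bounds, \citet{KSS26} give a deterministic $(1+\eta)$-approximation over assignments of Hamming weight at most $k$, in time $(dk/\eta)^{O(k)}$ times a polynomial for arity $d$.
Our warm-up is the random walk of \citet{Schoning99}, analyzed as in the coverage scheme of \citet{SF17}; we claim no novelty for it.
These running times are exponential in the distance, whereas that of \Shrink{} is polynomial.
The fixing step of \Shrink{} is an approximate form of the persistency of \citet{NT75} and \citet{HHS84}.

\paragraph{Parameterized Inapproximability.}
Our reduction starts from the parameterized PCP theorem of \citet{GLRSW24}.
Large parameterized gaps are known for monotone circuits \citep{Marx13,GLRZ26}.
Inapproximability is also known for sparse solutions of linear systems \citep{BBE21,BCGR23} and for stopping sets \citep{MM10}.
These results control how many inputs the good solution selects.
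We need a polynomial gap while also controlling how many gates or checks it touches, since each of them contributes to the prediction error.
Random sparsification of a system with many solutions was used by \citet{Khot05} and \citet{BCGR23} to remove unwanted short vectors.
Here it supplies distance and expansion, which we exploit through a contraction argument in the style of Bor\r{u}vka's algorithm.

\section{Approach}\label{sec:approach}
This section proves the upper bounds.
After fixing definitions, we analyze a random walk that applies to every language, and then present \Shrink{}.

\subsection{Preliminaries}\label{sec:prelim}
A \emph{language} $\Gamma$ is a fixed finite set of nonempty Boolean relations of arity at most $d$.
A constraint applies a relation to a tuple of variables, possibly with repetitions, and has a positive rational weight.
Hidden constants may depend on $\Gamma$.

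\begin{definition}[Ratio]
Let $\alpha$ be a nondecreasing function.
A randomized polynomial-time algorithm has \emph{ratio $\alpha(\eps)$} if, for every instance and prediction $\xh$, it returns with probability at least $2/3$ an assignment $\z$ with $\cost(\z)\le\alpha(\eps)\OPT$.
Here $\eps$ is the minimum of $\|\xh-\x^*\|_1$ over optimal assignments $\x^*$.
\end{definition}

Knowing $\eps$ would not help, since an algorithm can try all $n+1$ values and keep its cheapest output.

A language is \emph{$0$-valid} (\emph{$1$-valid}) if all its relations contain the all-zero (all-one) tuple.
It belongs to one of the following classes if all its relations are conjunctions of the indicated constraints.
\begin{itemize}
 \item \emph{Bijunctive}: clauses with at most two literals.
 \item \emph{Horn} (\emph{dual Horn}): clauses with at most one positive (negative) literal.
 \item \emph{Affine}: linear equations modulo two.
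 \item \emph{IHS-B}: clauses $(x_1\vee\dots\vee x_t)$, $(\neg x\vee y)$, and $(\neg x)$. A language obtained from such a language by exchanging $0$ and $1$ is also called IHS-B.
\end{itemize}
We call $\Gamma$ \emph{propagating} if it is Horn, dual Horn, or affine, but is not $0$-valid, $1$-valid, IHS-B, or bijunctive.
These are the languages in the third row of Theorem~\ref{thm:informal}.

\subsection{A Random-Walk Warm-Up}
Start at $\xh$.
While some constraint is violated, choose a violated constraint with probability proportional to its weight, and flip one of its variables uniformly at random.

\begin{lemma}\label{lem:walk}
Let $0<\eta\le1$.
With probability at least $(\eta/2d)^{\eps}$, the walk reaches cost at most $(1+\eta)\OPT$ within $\eps$ steps.
\end{lemma}

\begin{proof}
Let $\x^*$ be an optimal assignment nearest to $\xh$.
If the current cost exceeds $(1+\eta)\OPT$, then $\x^*$ satisfies at least a $1-1/(1+\eta)\ge\eta/2$ fraction of the currently violated weight.
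Each such constraint contains a variable on which the current assignment differs from $\x^*$.
So, until the target is met, every step moves closer to $\x^*$ with probability at least $\eta/2d$.
\end{proof}

\begin{proposition}[Exponential upper bound]\label{prop:upper}
For every language and all constants $\eta,K>0$, there is a randomized polynomial-time $(1+\eta)$-approximation for inputs with $\eps\le K\log n$.
If the language is Horn, dual Horn, or affine, then ratio $2^{c\eps}$ is achievable for every constant $c>0$.
\end{proposition}

\begin{proof}
For the first claim, repeat the walk polynomially many times and keep the best assignment visited.

For the second, assume $c\le1$, and let $M$ be the number of constraints.
If $\eps=0$, then $\xh$ is optimal.
If $1\le\eps\le(\log_2M)/c$, then polynomially many walks with $\eta=2^c-1$ give ratio $2^c\le2^{c\eps}$.
Otherwise $2^{c\eps}\ge M$, and the following standard $M$-approximation suffices.
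Sort the constraints by decreasing weight and satisfy the longest satisfiable prefix, which takes polynomial time for these languages.
If the prefix is not everything and the next constraint has weight $w$, then $\OPT\ge w$ and the cost is at most $Mw$.
The algorithm returns the best of all these candidates.
\end{proof}

\subsection{Budgeted Relaxation and \Shrink{}}
\TWOCNF{} is the Min-CSP whose constraints are clauses $\ell\vee\ell'$, with a unit clause written as $\ell\vee\ell$.
\UNCUT{} is the special case in which every edge $\{u,v\}$ contributes the clauses $x_u\vee x_v$ and $\neg x_u\vee\neg x_v$, each with the weight of the edge.

For $\y\in[0,1]^n$, write $y(x_j)=y_j$ and $y(\neg x_j)=1-y_j$.
For a budget $b$, consider the linear program
\begin{equation}\tag{$b$-LP}\label{eq:lp}
 \lambda_b=\min\Bigl\{\sum_{C=\ell\vee\ell'}w_C\max\{0,\,1-y(\ell)-y(\ell')\}\ :\ \y\in[0,1]^n,\ \|\y-\xh\|_1\le b\Bigr\}.
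\end{equation}
Its objective equals $\cost$ on Boolean points.

Given an optimal $\y$ and a threshold $\theta\in(1/4,1/2)$, fix $x_j=0$ if $y_j<\theta$ and $x_j=1$ if $y_j>1-\theta$.
Let $F$ be the set of variables left free.
A clause is \emph{damaged} if one of its literals is fixed to false and none is fixed to true.
Every clause is already satisfied, is damaged, or has all its variables in $F$.

\begin{lemma}[Shrinking]\label{lem:shrink}
For every threshold, $|F|\le4b$.
For some threshold, the damaged clauses have total weight at most $4\lambda_b$.
\end{lemma}

\begin{proof}
A free variable contributes more than $1/4$ to $\|\y-\xh\|_1$, which gives the first claim.
Now draw $\theta$ uniformly, and consider a clause $\ell\vee\ell'$ with $y(\ell)\le y(\ell')$.
It is damaged only if $y(\ell)<\theta\le1-y(\ell')$.
This has probability at most $4\max\{0,1-y(\ell)-y(\ell')\}$, so the expected damaged weight is at most $4\lambda_b$.
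\end{proof}

Let $\mathcal A$ be a prediction-free algorithm.
For each $b\in\{0,\dots,n\}$, \Shrink{} solves \eqref{eq:lp} and picks a threshold of least damaged weight; there are only $O(n)$ distinct ways of fixing variables to compare.
It then runs $\mathcal A$ on the clauses whose variables all lie in $F$ and combines the result with the fixed values.
It returns the cheapest among these assignments and $\xh$.

\begin{theorem}[Shrinking guarantee]\label{thm:shrink}
Consider \TWOCNF{} or \UNCUT{}.
Suppose that $\mathcal A$ achieves a nondecreasing ratio $\alpha_0(n)$ for this problem with probability at least $2/3$.
Then, with probability at least $2/3$, \Shrink{} returns $\z$ with
\[
 \cost(\z)\le\min_{\x\in\{0,1\}^n}\Bigl\{4\cost(\x)+\alpha_0\bigl(4\|\x-\xh\|_1\bigr)\OPT\Bigr\}
 \le\bigl(4+\alpha_0(4\eps)\bigr)\OPT .
\]
Conversely, an algorithm with ratio $\alpha(\eps)$ gives a prediction-free $\alpha(n)$-approximation.
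\end{theorem}

\begin{proof}
Let $\x$ attain the minimum, and consider the budget $b=\|\x-\xh\|_1$.
Then $\lambda_b\le\cost(\x)$.
The formula passed to $\mathcal A$ has at most $4b$ variables, and its optimum is at most $\OPT$ because it is a subformula of the input.
For \UNCUT{}, it encodes the subgraph induced by $F$.
When this call succeeds, the violated clauses inside $F$ weigh at most $\alpha_0(4b)\OPT$.
All other violated clauses are damaged, and they weigh at most $4\cost(\x)$ by Lemma~\ref{lem:shrink}.
For the converse, use $\xh=\mathbf 0$ and note that $\eps\le n$.
\end{proof}

\begin{corollary}\label{cor:bijunctive}
Every bijunctive language admits ratio $O(\sqrt{\log(2+\eps)})$.
\end{corollary}

\begin{proof}
Replace each constraint by the clauses that define it, each with the weight of the constraint.
This multiplies the cost of every assignment by a factor between $1$ and a constant.
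Apply the first inequality of Theorem~\ref{thm:shrink} with $\x$ a nearest optimum of the original instance.
For $\mathcal A$, use the randomized $O(\sqrt{\log n})$-approximation for weighted \TWOCNF{} of \citet{ACMM05}.
\end{proof}

\section{Optimality of the Exponential Bound}\label{sec:lower}
We now show that Proposition~\ref{prop:upper} cannot be improved for propagating languages.
\emph{Randomized ETH} asserts that, for some $c_0>0$, no bounded-error algorithm decides 3-SAT on $N$ variables in time $O(2^{c_0N})$.
By sparsification \citep{IPZ01}, we may assume that each variable has a bounded number of occurrences.

\begin{theorem}[Exponential lower bound]\label{thm:lower}
Assume randomized ETH, and let $\Gamma$ be propagating.
\begin{enumerate}[label=(\roman*)]
 \item No algorithm has ratio $2^{o(\eps)}$.
 \item For every $b(n)=\omega(\log n)$, no randomized polynomial-time algorithm achieves an $n^{o(1)}$-approximation on all inputs with $\eps\le b(n)$.
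\end{enumerate}
Both statements hold for integer weights bounded by a polynomial in $n$.
\end{theorem}

\subsection{Tagged Systems and Stopping Sets}
A \emph{2-CSP} is a list of constraints, each on two distinct variables over a finite alphabet and each given by a nonempty set of satisfying pairs.
We use the following result.

\begin{theorem}[{\citealp[Theorem~1.3]{GLRSW24}}]\label{thm:pih}
There are absolute constants $\delta,C_0>0$ and a function $f$ such that, for every fixed $k$ and all large $N$, a bounded-occurrence 3-CNF formula on $N$ variables can be mapped in time $f(k)2^{C_0N/k}$ to a 2-CSP with at most $f(k)$ constraints and alphabet size at most $2^{C_0N/k}$.
If the formula is satisfiable, so is the 2-CSP.
Otherwise every assignment violates at least a $\delta$ fraction of the constraints.\footnote{The cited statement describes a two-query verifier whose proof length $t$ depends only on $k$. To bound the number of constraints, conjoin all tests on the same pair of positions, and repeat a pair that is queried with probability $p$ exactly $\lceil pt^2\rceil$ times. This gives at most $2t^2$ constraints and loses at most a factor two in the gap. If a constraint has no satisfying pair, output a fixed unsatisfiable instance.}
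\end{theorem}

Fix this $\delta$.
We call a 2-CSP \emph{far from satisfiable} if every assignment violates at least a $\delta$ fraction of its constraints.

\begin{definition}[Tagged system]
A \emph{tagged system} with $m\ge2$ colors consists of disjoint finite vertex sets $V_1,\dots,V_m$ and, for each pair of distinct colors $\{i,j\}$, a function $\tau_{ij}$ on $V_i\cup V_j$.
Two distinct vertices of $V_i\cup V_j$ are \emph{$\{i,j\}$-neighbors} if $\tau_{ij}$ takes the same value on them.
Write $V=\bigcup_iV_i$.
\begin{itemize}
 \item A \emph{consistent transversal} is a choice of $v_i\in V_i$ such that $v_i$ and $v_j$ are $\{i,j\}$-neighbors for all $i\ne j$.
 \item A \emph{stopping set} is a nonempty $S\subseteq V$ such that, for all $i\ne j$, every vertex of $S\cap V_i$ has an $\{i,j\}$-neighbor in $S$.
\end{itemize}
\end{definition}

Neighbors may have the same color.
This is needed for linear equations, where two vertices of one color can cancel each other.

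\begin{theorem}[Stopping-set gap]\label{thm:gap}
There is an absolute constant $C$ with the following property.
For every fixed $m\ge2$, there are $c_m\in(0,1]$ and a randomized algorithm that takes a large integer $q$ and a 2-CSP with $m$ constraints, each having at most $q$ satisfying pairs, and outputs a tagged system with $m$ colors in time $q^{C}$.
With probability $1-o(1)$ as $q\to\infty$:
\begin{enumerate}[label=(\alph*)]
 \item if the 2-CSP is satisfiable, the system has a consistent transversal;
 \item if it is far from satisfiable, every stopping set has more than $q^{c_m}$ vertices.
\end{enumerate}
\end{theorem}

It is essential that $C$ does not depend on $m$.
The next two subsections prove this theorem.

\subsection{Construction}\label{sec:construction}
\paragraph{Labels.}
The colors are the constraints of the 2-CSP.
A \emph{label} of color $i$ is a satisfying pair of constraint $i$.
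Two labels are \emph{consistent} if they agree on the variables that their constraints share.

Choose a uniform constraint $j$, a uniform variable $x$ of $j$, and a uniform constraint $l$ containing $x$, allowing $l=j$.
Given $x$, the colors $j$ and $l$ are identically distributed, so each of them is uniform on $[m]$.
All probabilities are multiples of $1/(2m\cdot m!)$.
We may therefore regard $(j,l)$ as a uniform entry of a list $E$ of $2m\cdot m!$ ordered pairs, whose entries we treat as distinct objects.

\begin{lemma}\label{lem:labels}
If the 2-CSP is far from satisfiable, then for every choice of labels $a_1,\dots,a_m$, the labels $a_j$ and $a_l$ are inconsistent for at least a $\delta/2$ fraction of the entries $(j,l)\in E$.
\end{lemma}

\begin{proof}
Assign each variable $x$ the value $a_l(x)$ for a uniform constraint $l$ containing it.
Constraint $j$ can be violated only if one of its two variables receives a value different from the one in $a_j$.
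The expected violated fraction is therefore at most twice the inconsistent fraction of $E$.
\end{proof}

\paragraph{Auxiliary coordinates.}
Put $\gamma=\delta/7$, and let $h$ be the absolute constant that Lemma~\ref{lem:isolation} below provides for $\gamma$.
A \emph{coordinate} is a tuple $T\in E^h$.
It has $2h$ \emph{slots}, each holding a color.
Let $\mathcal T_i$ be the set of coordinates in which color $i$ appears, and put $B=|E|^h/m$.
Exactly $B$ coordinates hold a given color in a given slot.
Hence
\begin{equation}\label{eq:counts}
 |\mathcal T_i|\le2hB,
 \qquad
 \Bigl|\bigcup_{i\in A}\mathcal T_i\Bigr|\ge|A|B\quad\text{for all }A\subseteq[m],
\end{equation}
where the second bound counts only the first slot.
Note that $B$ depends on $m$ but not on $q$.

\paragraph{Vertices and tags.}
Let $R$ be the least power of $4$ with $R^B\ge q^{16}$, and set
\[
 \rho=R^{-B/2},\qquad c_m=\frac1{hB}.
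\]
A \emph{candidate} of color $i$ is a triple $v=(i,a,r)$, where $a$ is a label of color $i$ and $r\in[R]^{\mathcal T_i}$.
We write $r_T(v)$ for its value at coordinate $T$.
Two distinct candidates of the same color are \emph{close} if their values differ on at most $B/4$ coordinates.

Sample each candidate independently with probability $\rho$.
Let $V_i$ consist of the sampled candidates of color $i$ that are not close to another sampled candidate.
The tag $\tau_{ij}(v)$ records the values that the label of $v$ gives to the variables shared by constraints $i$ and $j$, together with $r_T(v)$ for all $T\in\mathcal T_i\cap\mathcal T_j$.

Since $R^B\le4^Bq^{16}$, there are $O_m(q^{32h+1})$ candidates.
For large $q$ the construction thus takes time $q^C$ with $C$ absolute.

\begin{lemma}[Properties of the sample]\label{lem:sample}
With probability $1-o(1)$, the following hold.
\begin{enumerate}[label=(\alph*)]
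 \item If the 2-CSP is satisfiable, there is a consistent transversal.
 \item For every color $i$ and every $W\subseteq V_i$ with $|W|\le q^{c_m}$,
 \[
  \sum_{T\in\mathcal T_i}\bigl|\{r_T(v):v\in W\}\bigr|\ge\frac{B|W|}{4}.
 \]
\end{enumerate}
\end{lemma}

The proof, in Appendix~\ref{app:sample}, uses the second moment for (a) and a union bound for (b).

\subsection{Analyzing Small Stopping Sets}
The \emph{join} of several partitions is the finest partition that is coarser than all of them.
For a random partition $P$, let $P^t$ be the join of $t$ independent copies of $P$.
The next lemma says that if a long join retains even a little separation, then a single copy isolates almost every element.

\begin{lemma}[Isolation]\label{lem:isolation}
For every $\gamma\in(0,1)$ there is an integer $h\ge2$ with the following property.
Let $P$ be a random partition of a finite set $U$ such that
\begin{enumerate}[label=(\roman*)]
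 \item any two distinct elements lie in different classes of $P^{h-1}$ with probability at least $1/(8h)$;
 \item every $W\subseteq U$ meets at least $|W|/(8h)$ classes of $P^{h-1}$ in expectation.
\end{enumerate}
Then the expected number of elements in non-singleton classes of $P$ is at most $\gamma|U|$.
\end{lemma}

The proof is in Appendix~\ref{app:isolation}.
We use the lemma to extract one labeling from a stopping set that may contain polynomially many vertices of each color.

\begin{lemma}[Decoding]\label{lem:decode}
Suppose that Lemma~\ref{lem:sample}(b) holds and that $S$ is a stopping set with $|S|\le q^{c_m}$.
Then some choice of labels is inconsistent on at most a $3\gamma$ fraction of $E$.
\end{lemma}

\begin{proof}
Write $S_i=S\cap V_i$.
For a color $i$ and an entry $e=(j,l)\in E$, let $G_{i,e}$ be the graph on $S_i\cup S_j\cup S_l$ in which two vertices are adjacent if they are neighbors for some pair of distinct colors from $\{i,j,l\}$.
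The colors $i,j,l$ need not be distinct.
The components of $G_{i,e}$ induce a partition $P_{i,e}$ of $S_i$.
Let $\nu(i,e)$ be the number of elements in its non-singleton classes.

\emph{Step 1: components rarely repeat a color.}
We claim that, for uniform $e\in E$,
\begin{equation}\label{eq:nu}
 \Exp_e\,\nu(i,e)\le\gamma|S_i| .
\end{equation}
Draw $T$ by choosing one of the $2h$ slots uniformly, and then a uniform coordinate holding $i$ in that slot.
Every element of $\mathcal T_i$ has probability at least $1/(2hB)$.
The $h-1$ entries of $T$ that do not contain the chosen slot are independent and uniform in $E$; call them $e_1,\dots,e_{h-1}$.

All colors involved in $G_{i,e_t}$ appear in $T$, so adjacent vertices of this graph have the same value $r_T$.
Thus $r_T$ is constant on each class of the join of $P_{i,e_1},\dots,P_{i,e_{h-1}}$.
Distinct vertices of $S_i$ are not close, so $r_T$ distinguishes them with probability at least $(B/4)/(2hB)=1/(8h)$.
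By Lemma~\ref{lem:sample}(b), $r_T$ takes at least $|W|/(8h)$ values in expectation on every $W\subseteq S_i$.
Both hypotheses of Lemma~\ref{lem:isolation} hold for $P=P_{i,e}$, and \eqref{eq:nu} follows.

For $i\ne j$, let $\mu_j(i)$ count the vertices of $S_j$ that have an $\{i,j\}$-neighbor in $S_j$, and put $\mu_j(j)=0$.
If the first color of $e'$ is $i$, then $\mu_j(i)\le\nu(j,e')$.
The first color of a uniform entry is uniform, so \eqref{eq:nu} gives
\begin{equation}\label{eq:mu}
 \frac1m\sum_{i\in[m]}\mu_j(i)\le\gamma|S_j| .
\end{equation}

\emph{Step 2: every vertex proposes a labeling.}
For $v\in S_i$, put $u_i(v)=v$.
For $j\ne i$, fix an $\{i,j\}$-neighbor $u_j(v)\in S_j$ of $v$ if there is one.
Let $a^v_j$ be the label of $u_j(v)$, or an arbitrary label of color $j$ if $u_j(v)$ is undefined.

For $e=(j,l)$, call $(v,e)$ \emph{good} if the component of $v$ in $G_{i,e}$ has at most one vertex of each color.
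Suppose that $(v,e)$ is good.
If $j\ne i$, then $v$ has an $\{i,j\}$-neighbor in $S$, which lies in the component and therefore has color $j$.
So $u_j(v)$ is defined and is the component's vertex of color $j$; this is also true if $j=i$.
The same holds for $l$.
If $j\ne l$, then $u_j(v)$ has a $\{j,l\}$-neighbor in $S$, which lies in the component and must be $u_l(v)$.
Hence $a^v_j$ and $a^v_l$ are consistent, as they trivially are if $j=l$.

\emph{Step 3: most pairs are good.}
Fix $i$ and $e=(j,l)$, and let $v\in S_i$ be such that $(v,e)$ is not good.
Either $v$ is counted by $\nu(i,e)$, or $v$ is the only vertex of color $i$ in its component and the component contains distinct vertices $w,w'$ of one color $j'\in\{j,l\}\setminus\{i\}$.

In the second case, one of $w,w'$ is counted by $\mu_{j'}(i)$.
Otherwise, their $\{i,j'\}$-neighbors in $S$ would have color $i$ and hence equal $v$.
Then $w$ and $w'$ would have the same tag and be $\{i,j'\}$-neighbors of each other, a contradiction.
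Different vertices $v$ of the second kind lie in different components.
So at most $\nu(i,e)+\mu_j(i)+\mu_l(i)$ vertices of $S_i$ fail to be good with $e$.

Sum over $i$ and average over $e$.
Since $j$ and $l$ are each uniform, \eqref{eq:nu} and \eqref{eq:mu} give
\[
 \sum_{v\in S}\Pr_e\bigl[(v,e)\text{ is not good}\bigr]\le3\gamma|S| .
\]
For some $v$ the probability is at most $3\gamma$, and $a^v$ is the required labeling.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Part~(a) is Lemma~\ref{lem:sample}(a).
Since $3\gamma<\delta/2$, Lemmas~\ref{lem:labels} and~\ref{lem:decode} give part~(b) whenever Lemma~\ref{lem:sample}(b) holds.
\end{proof}

\subsection{From Stopping Sets to Accurate Predictions}
A \emph{gadget} for a relation is a set of constraints over $\Gamma$, on the variables of the relation and on private variables, such that exactly the tuples of the relation extend to satisfying assignments.

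\begin{lemma}[Gadgets]\label{lem:gadgets}
Let $\Gamma$ be propagating.
After possibly exchanging $0$ and $1$, one of the following holds.
\begin{enumerate}[label=(\alph*)]
 \item For an operation $\circ\in\{\vee,\oplus\}$, there are gadgets for $y_0=y_1\circ y_2$, for $y=0$, and for $y=1$.
 \item Every relation of $\Gamma$ is closed under complementation, and there are gadgets for $y_0\oplus y_1\oplus y_2=o$, for $y=o$, and for $y\ne o$, where $o$ is a further variable.
\end{enumerate}
\end{lemma}

This follows from Post's lattice; see Appendix~\ref{app:gadgets}.
In case~(b) we use one variable $o$ in all gadgets.
Complementing an assignment preserves its cost, so it suffices to consider assignments with $o=0$.
The gadgets then act as those of case~(a) with $\circ=\oplus$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $k$.
Apply Theorem~\ref{thm:pih} to a formula on $N$ variables, and then Theorem~\ref{thm:gap} with $q=2^{\lceil2C_0N/k\rceil}$.
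We may assume $m\ge2$ by repeating constraints.
The number $m$ stays bounded as $N\to\infty$.
Assume that the reduction succeeds.

\emph{Equations.}
Introduce a Boolean variable $x_v$ for each $v\in V$.
For $W\subseteq V$, let $x(W)$ be the combination under $\circ$ of the variables $x_v$ with $v\in W$, where $x(\emptyset)=0$.
Impose
\begin{align}
 x(V_i)&=1 &&\text{for every color }i,\label{eq:nonempty}\\
 x\bigl(V_i\cap\tau_{ij}^{-1}(t)\bigr)&=x\bigl(V_j\cap\tau_{ij}^{-1}(t)\bigr) &&\text{for all }i<j\text{ and every value }t\text{ of }\tau_{ij}.\label{eq:match}
\end{align}
The support $S$ of a solution meets every color, so $|S|\ge m$.
It is also a stopping set: if $v\in S\cap V_i$ had no $\{i,j\}$-neighbor in $S$, then the two sides of \eqref{eq:match} at $t=\tau_{ij}(v)$ would be $1$ and $0$.
Conversely, a consistent transversal is the support of a solution.

Compute each expression $x(W)$ by a balanced binary tree of fresh variables, using conditions $y_0=y_1\circ y_2$.
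Pad each tree to at least two leaves with fresh variables required to be $0$.
The two trees of an equation~\eqref{eq:match} share their root, and the root of a tree for \eqref{eq:nonempty} is required to be $1$.
Every tree has depth $O(\log q)$.
Each $x_v$ is a leaf of $m$ trees, and each fresh variable occurs in at most two conditions.

\emph{Weights.}
Let $\kappa\ge1$ be the least number of constraints violated in the gadget for $y=0$ when $y=1$.
Implement every condition above by a gadget whose constraints have weight $\kappa q$.
For each $v\in V$, add a gadget for $x_v=0$ whose constraints have weight $1$.
Add unused variables if necessary, so that $q\le n\le q^{O(1)}$.

An assignment either violates a heavy constraint and costs at least $\kappa q$, or solves the equations with some support $S$ and costs at least $\kappa|S|$.
Therefore, for large $q$,
\begin{equation}\label{eq:costgap}
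 \OPT=\kappa m\ \text{ if the formula is satisfiable},
 \qquad
 \OPT\ge\kappa q^{c_m}\ \text{ otherwise}.
\end{equation}
In the first case, the optimum is attained by a consistent transversal with optimally chosen private variables.

\emph{Prediction.}
Predict $0$ for all variables that are not private to a gadget.
In each gadget, predict values of the private variables that satisfy it under this choice if possible, and arbitrary values otherwise.
This requires no knowledge of a solution.

In the solution given by a consistent transversal, the non-private variables equal to $1$ lie on $m^2$ leaf-to-root paths.
Only $O(m^2\log q)$ gadgets contain one of them.
In every other gadget, all non-private variables are $0$ and the predicted private values satisfy the gadget, so we keep them.
Hence, if the formula is satisfiable,
\begin{equation}\label{eq:smallerror}
 \eps=O(m^2\log q).
\end{equation}

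\emph{Conclusion.}
Suppose that an algorithm as in (i) or (ii) exists.
Since $m$ is bounded, \eqref{eq:smallerror} gives $2^{o(\eps)}=q^{o(1)}$ in case~(i).
In case~(ii) it gives $\eps\le b(n)$ for large $N$, and $n^{o(1)}=q^{o(1)}$.
On a satisfiable formula, the algorithm thus finds an assignment of cost at most $\kappa m\,q^{o(1)}<\kappa q^{c_m}$ with probability at least $2/3$.
By \eqref{eq:costgap}, no such assignment exists for an unsatisfiable formula.

Including the failure probability of the reduction, this decides 3-SAT with error at most $1/3+o(1)$, which repetition reduces.
For large $N$, the running time is $q^{O(1)}=2^{O(N/k)}$, where the constant in the exponent does not depend on $k$.
Choosing $k$ large contradicts randomized ETH.
\end{proof}

\section{Applications}\label{sec:applications}
\subsection{Classification of Boolean Languages}

\begin{theorem}[Classification]\label{thm:classification}
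For every language $\Gamma$, the first applicable statement below holds.
\begin{enumerate}[label=(\roman*)]
 \item If $\Gamma$ is $0$-valid, $1$-valid, or IHS-B, it admits ratio $O(1)$.
 \item If $\Gamma$ is bijunctive, it admits ratio $O(\sqrt{\log(2+\eps)})$.
 \item If $\Gamma$ is Horn, dual Horn, or affine, it admits ratio $2^{c\eps}$ for every $c>0$, and under randomized ETH it admits no ratio $2^{o(\eps)}$.
 \item Otherwise it admits no finite ratio $\alpha(\eps)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{enumerate}
\end{theorem}

\begin{proof}
In (i), either a constant assignment is optimal, or we use the prediction-free constant-factor approximation for weighted IHS-B constraints of \citet{KSTW01}.
Statement~(ii) is Corollary~\ref{cor:bijunctive}.
In (iii) the language is propagating, so Proposition~\ref{prop:upper} and Theorem~\ref{thm:lower} apply.
In (iv), satisfiability is NP-complete \citep{Schaefer78}.
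An algorithm with a finite ratio would find an assignment of cost zero on every satisfiable instance, whatever the prediction.
\end{proof}

The dependence on $\eps$ in (ii) cannot be removed in general.
A recent preprint shows that every constant-factor approximation of \UNCUT{} is NP-hard \citep{OpenAI26}, and the converse in Theorem~\ref{thm:shrink} transfers this to our model.
None of our proofs uses that result.

\subsection{Learned Oracles}
The multiplicative guarantee combines with the oracle-selection analysis of \citet[Section~5]{He26}.
Let $\mathcal D$ be a distribution over $n$-variable instances of a bijunctive language with total weight at most $H$.
Let $\mathcal F$ be a class of predictors whose $n$ coordinate classes have VC dimensions summing to $d_{\mathcal F}\ge1$.
Write $\eps_f(\pi)$ for the error of predictor $f$ on instance $\pi$.
For $0<\eta\le H$, repeat the algorithm of Corollary~\ref{cor:bijunctive} until its failure probability is at most $\eta/H$, and let $\mathcal R(f)$ be its expected cost when it uses $f$.

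\begin{corollary}
Let $\hat f\in\mathcal F$ minimize the empirical cost of this algorithm on $t$ independent pairs of an instance and a random seed.
If $t\ge C_1(H/\eta)^2\bigl(d_{\mathcal F}\log(ed_{\mathcal F})+\log(2/\beta)\bigr)$ for a suitable constant $C_1$, then with probability at least $1-\beta$,
\[
 \mathcal R(\hat f)\le O(1)\cdot\inf_{f\in\mathcal F}\Exp_{\pi\sim\mathcal D}\Bigl[\sqrt{\log(2+\eps_f(\pi))}\;\OPT(\pi)\Bigr]+3\eta .
\]
\end{corollary}

\begin{proof}
Given the instance and the seed, the cost is determined by the prediction.
By Sauer's lemma, $\mathcal F$ produces at most $(es)^{d_{\mathcal F}}$ sequences of predictions on any $s$ instances.
As in \citet{He26}, the cost class therefore has pseudo-dimension $O(d_{\mathcal F}\log(ed_{\mathcal F}))$, and uniform convergence gives $\mathcal R(\hat f)\le\inf_f\mathcal R(f)+2\eta$.
Now bound $\mathcal R(f)$ by Corollary~\ref{cor:bijunctive}; failures contribute at most $\eta$.
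\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}
The value of an almost correct assignment depends on the constraint language.
For two-variable constraints, it reduces the problem to one whose size is the number of errors.
For Horn clauses and linear equations, its value collapses once the errors are too many for a simple random walk to repair.
A worst-case guarantee for such constraints must therefore use more than the Hamming accuracy of the oracle.

Several questions remain.
We do not determine whether $\sqrt{\log\eps}$ is optimal for \UNCUT{} and \TWOCNF{}; by Theorem~\ref{thm:shrink}, this is equivalent to the corresponding question without predictions.
Our lower bound uses weights, or equivalently repeated constraints, and does not cover unweighted instances without repetitions.
Finally, it would be interesting to know whether intermediate growth rates appear over larger domains.

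\appendix
\section*{\centering Appendix}
The appendix proves, in this order, the properties of the random sample, the isolation lemma, and the gadget lemma.

\section{Omitted Material for the Lower Bound}
\subsection{Properties of the Sample}\label{app:sample}
\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Throughout, $m$, $h$, and $B$ are fixed and $q\to\infty$.

(a) Let $a_1,\dots,a_m$ be the labels induced by a satisfying assignment.
Each $r\in[R]^{E^h}$ defines $m$ candidates $(i,a_i,r|_{\mathcal T_i})$, whose tags agree for every pair of colors.
Let $X$ count the vectors $r$ for which all $m$ candidates are sampled.
Then $\Exp X=R^{mB}\rho^m$.

Consider the pairs $(r,r')$ whose candidates coincide exactly for the colors in a set $A$.
By \eqref{eq:counts}, there are at most $R^{2mB-|A|B}$ such pairs, and each involves $2m-|A|$ distinct candidates.
Since $R^{-B}/\rho=\rho$,
\[
 \Exp X^2\le\sum_{A\subseteq[m]}R^{2mB-|A|B}\rho^{2m-|A|}=(\Exp X)^2(1+\rho)^m .
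\]
As $\rho\to0$, Chebyshev's inequality gives $X\ge\Exp X/2$ with probability $1-o(1)$.

Let $Y$ count those vectors among the $X$ for which one of the $m$ candidates is close to another sampled candidate.
A candidate is close to at most $q\,2^{2hB}R^{B/4}$ others.
These have its color, so they are sampled independently of the $m$ candidates defined by $r$.
Using $R^{B/4}\ge q^4$,
\[
 \Exp Y\le m\,q\,2^{2hB}R^{B/4}\rho\cdot\Exp X\le m\,2^{2hB}q^{-3}\,\Exp X .
\]
By Markov's inequality, $Y<\Exp X/2$ with probability $1-o(1)$.
When $X>Y$, some $r$ defines a consistent transversal.

(b) Fix a color $i$ and a size $1\le t\le q^{c_m}$.
We count ordered $t$-tuples of distinct candidates of color $i$ that violate the inequality.
There are at most $q^t$ choices of labels.
For each coordinate and each member of the tuple, specify the first member with the same value at that coordinate.
This can be done in at most $t^{2hBt}\le q^{2t}$ ways.
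Fewer than $Bt/4$ values remain to be chosen, in at most $R^{Bt/4}$ ways.
A tuple is sampled with probability $\rho^t$, so the probability that some violating tuple is sampled is at most
\[
 \bigl(q^3R^{B/4}\rho\bigr)^t=\bigl(q^3R^{-B/4}\bigr)^t\le q^{-t}.
\]
The sum over all $i$ and $t$ is at most $m/(q-1)=o(1)$.
\end{proof}

\subsection{Proof of the Isolation Lemma}\label{app:isolation}
\begin{proof}[Proof of Lemma~\ref{lem:isolation}]
Let $h=g^{10}+1$ and $L=\ln(8h)$, where the integer $g>64$ is so large that
\[
 L/g\le\gamma/4
 \qquad\text{and}\qquad
 (1-\gamma/8)^g\le g^{-11}.
\]
Suppose that the conclusion fails.
We write $|Q|$ for the number of classes of a partition $Q$.

\emph{Step 1: pass to a set in which no element is usually alone.}
For $W\subseteq U$, let $\varphi(W)$ be $|W|$ minus the expected number of classes of $P$ that meet $W$.
A class of size $t\ge2$ contributes $t-1\ge t/2$, so $\varphi(U)>\gamma|U|/2$.
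Choose an inclusion-minimal $W$ with $\varphi(W)>\gamma|W|/2$.
It is nonempty, and for every $v\in W$,
\[
 \Pr[v\text{ shares its class with another element of }W]=\varphi(W)-\varphi(W\setminus\{v\})>\gamma/2 .
\]
From now on, let $P$ denote its restriction to $W$.
The join of restrictions refines the restriction of the join.
So hypothesis~(i) still holds, and hypothesis~(ii) gives
\begin{equation}\label{eq:many}
 \Exp|P^{h-1}|\ge\frac{|W|}{8h}\ge\frac{|W|}{16g^{10}} .
\end{equation}

Let $t\in\{1,g\}$, and let $p$ be the probability that two given distinct elements share a class of $P^t$.
Since $P^{h-1}$ is the join of $g^{10}/t$ independent copies of $P^t$, hypothesis~(i) implies $(1-p)^{g^{10}/t}\ge1/(8h)$.
Hence
\begin{equation}\label{eq:pair}
 p\le tL/g^{10}.
\end{equation}

\emph{Step 2: small classes disappear quickly.}
Call a class \emph{small} if it has fewer than $g^9$ elements, and \emph{large} otherwise.
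Start with the partition $P^0$ into singletons and join copies of $P$ one at a time.
Condition on $P^t$, and fix an element $v$ of a small class $K$.
The next copy puts $v$ with some other element with probability greater than $\gamma/2$.
By \eqref{eq:pair}, it puts $v$ with another element of $K$ with probability at most $L/g\le\gamma/4$.
So $K$ merges with another class with probability at least $\gamma/4$.

A small class of $P^{t+1}$ is either an unmerged small class of $P^t$ or a union of at least two small classes.
Each step therefore multiplies the expected number of small classes by at most $1-\gamma/8$.
Thus $Q=P^g$ has at most $g^{-11}|W|$ small classes in expectation.
It always has at most $g^{-9}|W|$ large classes, so $\Exp|Q|\le2g^{-9}|W|$.

\emph{Step 3: two independent copies contract further.}
Let $Q'$ be an independent copy of $Q$.
Mark $g^2$ elements in each large class of $Q$, independently of $Q'$.
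Say that the class \emph{fails} if two of its marked elements share a class of $Q'$.
By \eqref{eq:pair}, this has probability at most $g^4\cdot L/g^9\le g^{-2}$.
So at most $g^{-11}|W|$ classes fail in expectation.

Every class of the join of $Q$ and $Q'$ contains a small class of $Q$, or a failed class of $Q$, or at least $g^2$ classes of $Q'$.
This join is distributed as $P^{2g}$, and $2g\le h-1$.
Consequently,
\[
 \Exp|P^{h-1}|\le\Exp|P^{2g}|\le g^{-11}|W|+g^{-11}|W|+g^{-2}\,\Exp|Q'|\le4g^{-11}|W| .
\]
Since $g>64$, this contradicts \eqref{eq:many}.
\end{proof}

\subsection{Gadgets for Propagating Languages}\label{app:gadgets}
A \emph{polymorphism} of $\Gamma$ is a Boolean operation that preserves each of its relations when applied coordinatewise.
We use three standard facts; see \citet{BRSV05} for the Boolean clones and their invariant relations.
\begin{enumerate}[label=(\arabic*)]
 \item A relation preserved by all polymorphisms of $\Gamma$ is definable by an existentially quantified conjunction of constraints over $\Gamma$ and equalities \citep{Geiger68}.
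 \item A language is $0$-valid or $1$-valid exactly when it has a constant polymorphism. It is Horn, dual Horn, affine, or bijunctive exactly when it is preserved by $\wedge$, $\vee$, $x\oplus y\oplus z$, or ternary majority, respectively. It is IHS-B exactly when it is preserved by $x\vee(y\wedge z)$ or by $x\wedge(y\vee z)$.
 \item Suppose that a Boolean clone contains $\wedge$, $\vee$, or $x\oplus y\oplus z$, and contains none of the constants, majority, $x\vee(y\wedge z)$, and $x\wedge(y\vee z)$. Then it is generated by one of $\wedge$, $\vee$, $x\oplus y\oplus z$, and $x\oplus y\oplus z\oplus1$ \citep{Post41}.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:gadgets}]
By (2) and (3), the polymorphisms of $\Gamma$ are generated by one of the four listed operations.
Exchanging $0$ and $1$ turns $\wedge$ into $\vee$.
The operation $\vee$ preserves $y_0=y_1\vee y_2$, the operation $x\oplus y\oplus z$ preserves $y_0=y_1\oplus y_2$, and both preserve $y=0$ and $y=1$.
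The operation $x\oplus y\oplus z\oplus1$ generates complementation, and it preserves $y_0\oplus y_1\oplus y_2=o$ and $y\ne o$.

In each case, (1) provides definitions of these relations.
None of the relations forces two of its variables to be equal, so the equalities in a definition can be removed by substituting for private variables.
This gives the gadgets.
Finally, in the last case, $y=o$ is expressed by $y\ne w$ and $w\ne o$ with a private variable $w$.
\end{proof}

\end{document}
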